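# Sample-Optimal Opponent Strategy Estimation in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that meets the same opponent many times can learn to predict it. Each play reveals only part of the opponent's behavior, and which part depends on how the agent plays. Recent methods converge to a model that is observationally equivalent to the opponent, provided the learner keeps trying all of its own action sequences. We determine how many plays this task requires in the worst case, up to universal constant factors.

Two numbers govern the answer. The *dimension* $d$ is at most the size of the strategy library or, without a library, the number of opponent sequences. The *exploration number* $\Gamma$ is the cost of trying every learner sequence and is typically exponential in the length of the game. Predicting the outcome of every learner strategy to accuracy $\varepsilon$ takes $\Theta(d\min\{d,\log\Gamma\}/\varepsilon^2)$ plays online. Offline, when the learner must fix its strategies in advance, it takes $\Theta(d\sqrt\Gamma/\varepsilon^2)$ plays for $\Gamma\le d$ and $\Theta(d^{3/2}\min\{d,\log(e\Gamma/d)\}^{1/2}/\varepsilon^2)$ plays for $\Gamma\ge d$. The lower bounds hold even if the learner only wants an $\varepsilon$-best response. The upper bounds use polynomial-size convex programs, do not otherwise depend on the size of the game, and extend to several unknown opponents.

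## 1 Introduction

Negotiating and bidding agents often face the same counterpart repeatedly, and a good model of that counterpart lets them best-respond. The encounters needed to build the model are usually scarcer than the computation needed to fit it.

Nguyen, Seo, and Wang [1] recently gave two scalable estimators for a fixed opponent in an imperfect-information game, one with a strategy library and one without. They identify the appropriate goal, *observational equivalence*: the model should predict what the learner would observe under every strategy it might use. They prove that both estimators reach this goal in the limit if the learner gives each of its own sequences average weight at least some $\theta>0$. No rate is given, and the best possible $\theta$ is typically exponentially small in the number of turns. We ask how many plays are needed, how the learner should play them, and whether it matters that they are collected offline or online.

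We answer all three questions. Let $d$ be the dimension of the opponent class and $\Gamma$ the reciprocal of the best possible $\theta$. The table gives the worst-case number of plays, up to constant factors and with the factor $1/\varepsilon^2$ omitted.

| Learner | $\Gamma\le d$ | $d\le\Gamma\le e^d$ | $\Gamma\ge e^d$ |
|---|---|---|---|
| Uniformly random (lower bound) | $d\Gamma$ | $d\Gamma$ | $d\Gamma$ |
| Best offline | $d\sqrt\Gamma$ | $d^{3/2}\sqrt{\log(e\Gamma/d)}$ | $d^2$ |
| Best online | $d\log\Gamma$ | $d\log\Gamma$ | $d^2$ |

The learner therefore does not need to cover its own tree. Against a mixture of $M$ library strategies, a learner that makes at most $H$ decisions with at most $A$ actions each needs $O(MH\log A/\varepsilon^2)$ plays, however many information sets the game has. This linear rate requires adaptation. Offline, the exponent of $d$ rises from $1$ to exactly $3/2$, already in games of size polynomial in $d$.

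The gap has a cause that is absent from linear regression: the opponent also determines the noise. A frequent behavior can produce the same observation as a rare one and mask it. We construct games in which this happens after every informative opening of the learner except one, and the exception depends on the opponent.

We give two methods that attain the bounds. Adaptive Probing Estimation (APE) maintains an approximate upper bound on the opponent's factor in each observation probability. It halves the size of this bound in each phase and changes its strategy only $O(\log d)$ times. Fixed Probing Estimation (FPE) plays one strategy computed from the rules and performs a similar refinement afterwards on the recorded plays.

### 1.1 Related Work

**Opponent strategy estimation.** Bayesian opponent models for poker go back to Southey et al. [2], and exploration strategies for estimating an opponent were compared experimentally in [3]. Ganzfried [4] and Nguyen et al. [1] prove asymptotic guarantees. We adopt the model of [1] and its notion of equivalence.

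**Learning from trajectories.** Model-free regret minimization finds an $\varepsilon$-best response with a number of plays nearly linear in the number of *learner* sequences [5, 6], which is at least $\Gamma$. Zhao et al. [7] study games with linearly parameterized rewards. Treating each pure strategy as an arm of a $d$-dimensional linear bandit gives $O(d^2/\varepsilon^2)$ plays by optimal design [8, 9]. Reward-free bounds for linear mixture MDPs are also quadratic in $d$ [10]. Our bounds fall below $d^2$ whenever $\log\Gamma=o(d)$.

**Adaptive and fixed designs.** In linear bandits, and in contextual bandits whose contexts can be sampled beforehand, fixed designs match the worst-case adaptive rates up to logarithmic factors [9, 11]. Pacchiano et al. [12] separate the two for a nonlinear class, and Maiti et al. [13] study the gain from adaptivity for particular action sets. It is classical that the best design can depend on the unknown parameter [14], and two-stage procedures attain it for large samples [15]. We know of no earlier determination of the worst-case cost of that dependence in games or mixture models.

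**Techniques.** Lemma 1 combines the Kiefer–Wolfowitz argument [8] with Lewis's change of density [16]. Lemma 3 combines it with Lovász's orthonormal representations [17]. The lower bound uses Assouad's method and, as an inner component, the hypercube instance for linear bandits [9, 18].

## 2 Problem Formulation

**Game formulation.** We consider a finite two-player extensive-form game with perfect recall. The learner knows the rules, and its utility lies in $[0,1]$. The opponent uses the same unknown strategy in every play. A play ends with an observation $o\in U$, which includes the learner's own sequence of decisions and its utility.

As in [1], the probability of $o$ factors as $x_of_o$. Here $x_o$ is the learner's realization weight of the sequence recorded in $o$. The *opponent factor* $f_o$ is the sum, over histories compatible with $o$, of the product of the chance and opponent probabilities. The vectors $x$ form a polytope $X\subseteq[0,1]^U$ [19], and we identify learner strategies with its points. Always $\langle x,f\rangle=1$. Products, quotients, absolute values, minima, and inequalities of vectors are coordinatewise, and $\log$ is the natural logarithm.

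**Opponent classes and dimension.** The learner knows a polytope $\mathcal F$ of opponent factors that contains the true $f$. Let $V$ be its linear span. The *dimension* of the class is $\dim V$. It is at most $M$ for mixtures of $M$ library strategies. If all strategies are allowed, it is at most the number of opponent sequences.

We discard the observations on which $V$ vanishes. Fix a matrix $\Phi$ whose columns are a basis of $V$. Its rows $\phi_o$ are nonzero, and $f=\Phi\vartheta$ for some $\vartheta$.

**Exploration number.** The *exploration number* is the least $\Gamma$ such that some strategy $x^{\mathrm c}$ gives every learner sequence weight at least $1/\Gamma$. Uniform play shows that $\Gamma\le A^H$. From now on, $d$ and $\Gamma\ge2$ are any upper bounds on the dimension and the exploration number, and
$$
\Lambda:=\min\{d,\Gamma\},\qquad L:=\log(e\Gamma/\Lambda)\ge1.
$$

**Estimation objective.** For $z\in\mathbb R^U$, define the norm
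$$
\|z\|:=\max_{x\in X}\langle x,|z|\rangle .
$$
A model $g\in\mathcal F$ has $\|g\|=1$. Its error $\|g-f\|$ is twice the largest total variation distance, over all learner strategies, between the predicted and the true observation distributions. The error is zero exactly when $g$ is observationally equivalent to the opponent. Every expected utility is predicted within $\frac12\|g-f\|$, so a best response to $g$ has regret at most $\|g-f\|$.

If $x\ge1/K$, then $x'\le Kx$ for every $x'\in X$. Together with Cauchy–Schwarz, this gives, for every $z$ and every positive vector $w$,
$$
\|z\|\le K\langle x,|z|\rangle,\qquad \|z\|^2\le K\|w\|\,\langle x,z^2/w\rangle. \tag{1}
$$

An *offline* learner chooses its strategies for all plays, possibly at random, before the first play. An *online* learner may use earlier observations. Let $n_{\mathrm{off}}(d,\Gamma,\varepsilon)$ be the least $n$ such that, for every game and class with parameters at most $d$ and $\Gamma$, some offline learner achieves $\mathbb E\|g-f\|\le\varepsilon$ for all $f\in\mathcal F$ within $n$ plays. Define $n_{\mathrm{on}}$ likewise.

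**Theorem 1 (Number of plays).** *For all integers $d\ge3$, all $\Gamma\ge2$, and all $0<\varepsilon\le1/64$,*
$$
n_{\mathrm{on}}=\Theta\!\left(\frac{d\,\min\{d,\log\Gamma\}}{\varepsilon^2}\right),
\qquad
n_{\mathrm{off}}=\Theta\!\left(\frac{d\sqrt{\Lambda\min\{d,L\}}}{\varepsilon^2}\right),
$$
*with universal constants. The same formulas hold if the learner only has to output a strategy of expected regret at most $\varepsilon$. They also hold if the classes are restricted to mixtures of at most $d$ library strategies.*

Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 3 Adaptive Probing Estimation

**Estimator.** For a positive strategy $x$ and positive weights $w\in\mathbb R^U$, let
$$
F=F(x,w):=\sum_o\frac{x_o}{w_o}\phi_o\phi_o^\top,\qquad
\rho_o^2:=\phi_o^\top F^{-1}\phi_o,\qquad
\beta_o:=\frac{\rho_o^2}{w_o^2}.
$$
From observations $o_1,\dots,o_n$ collected under $x$, we form
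$$
Z_t:=\frac{F^{-1}\phi_{o_t}}{w_{o_t}},\qquad \hat f:=\frac1n\sum_{t=1}^n\Phi Z_t. \tag{2}
$$
This estimator is unbiased for every $w$, because $\mathbb EZ_t=F^{-1}\sum_ox_o\phi_o\phi_o^\top\vartheta/w_o=\vartheta$. Neither $\hat f$ nor $\beta$ depends on the choice of basis.

We call $(x,w)$ *$B$-balanced* if $\beta_o\le B$ for every $o$. In that case
$$
Z_t^\top FZ_t=\beta_{o_t}\le B,\qquad |\phi_o^\top Z_t|\le\rho_o\sqrt B\le Bw_o. \tag{3}
$$
Any weights can be made balanced by a small increase and a suitable choice of strategy. Appendix A.1 proves the following.

**Lemma 1 (Balanced pairs).** *For every $\underline w\ge0$ and $B>0$, there is a $B$-balanced pair $(x,w)$ with $x\ge1/(2\Gamma)$, $w\ge\underline w$, and $\|w-\underline w\|\le2d/B$.*

The case $\underline w=0$, $B=1$ already removes all dependence on the game.

**Corollary 1.** *An offline learner achieves $\mathbb E\|g-f\|\le\varepsilon$ with $\lceil16d^2/\varepsilon^2\rceil$ plays.*

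*Proof.* Use this pair, and let $\Delta:=\frac1n\sum_tZ_t-\vartheta$. Then $|\hat f-f|\le w\sqrt{\Delta^\top F\Delta}$, and Eq. (3) gives $\mathbb E\,\Delta^\top F\Delta\le1/n$. Hence $\mathbb E\|\hat f-f\|\le2d/\sqrt n$. Passing to the point $g\in\mathcal F$ nearest to $\hat f$ at most doubles the error. ∎

**Refining the weights.** The estimator is most accurate when $w$ is a small upper bound on $f$. Requiring $w\ge f$ at every observation would cost a factor $\log|U|$, so we allow violations and track their total size. Appendix A.2 proves the following.

**Lemma 2 (One batch).** *Let $(x,w)$ be $B$-balanced, let $0<\eta\le1$, and suppose $T:=n\eta^2/(4B)\ge1$. Put*
$$
\mathcal E_1:=\frac{2e^{-T}}{nB}\langle x,\beta^2w\rangle,\qquad
\mathcal E_2:=\frac1n\langle x,\beta\,(f-w)_+\rangle .
$$

*(a) There are random vectors $a\ge0$ and $b\in V$ such that*
$$
|\hat f-f|\le\eta w+a+|b|,\qquad \mathbb E\langle x,a^2/w\rangle\le\mathcal E_1,\qquad \mathbb E\langle x,b^2/w\rangle\le\mathcal E_2 .
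$$

*(b) Let the* fit *$g$ minimize $\langle x,(|\hat f-g|-2\eta w)_+\rangle$ over $\mathcal F$. Then*
$$
\mathbb E\langle x,(f-g-4\eta w)_+\rangle\le(\mathcal E_1+\mathcal E_2)/\eta .
$$

**Procedure.** Let $J:=\lceil\log_2d\rceil$, $\eta_0:=\varepsilon/18$, and $\eta_j:=1/32$ for $j\ge1$. Set
$$
B_j:=d/2^j,\qquad T_j:=(j+1)\log(2\Gamma),\qquad n_j:=\lceil4B_jT_j/\eta_j^2\rceil .
$$
APE starts with $\underline w=0$ and runs phases $j=J,J-1,\dots,0$:

1. Obtain $(x^j,w^j)$ from Lemma 1 with $\underline w$ and $B_j$.
2. Play $x^j$ for $n_j$ plays and compute $\hat f$ by Eq. (2).
3. If $j\ge1$, compute the fit $g$ with $\eta=\eta_j$ and set $\underline w:=g+w^j/8$. If $j=0$, output the point of $\mathcal F$ nearest to $\hat f$ in $\|\cdot\|$.

**Theorem 2 (Online upper bound).** *For $0<\varepsilon\le1$, APE has expected error at most $\varepsilon$ and uses $O(d\log\Gamma/\varepsilon^2)$ plays.*

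*Proof.* The number of plays follows from $\sum_j(j+1)2^{-j}<\infty$.

We have $\|w^J\|\le2^{J+1}$ and $\|w^{j-1}\|\le1+\|w^j\|/8+2^j$. By induction, $\|w^j\|\le2^{j+2}$ in every run.

Let $\zeta_j:=\mathbb E\|(f-w^j)_+\|$. Since $B_J\le1$, unbiasedness and Eq. (3) give $f\le w^J$, so $\zeta_J=0$. We apply Lemma 2 in each phase, conditionally on the earlier phases. Using $\beta\le B_j$ and $B_j/n_j\le\eta_j^2/4$, we obtain
$$
\mathcal E_1\le\frac{\eta_j^2}{4}\,2e^{-T_j}2^{j+2}=\eta_j^2\,\Gamma^{-j-1},\qquad
\mathbb E\,\mathcal E_2\le\frac{\eta_j^2}{4}\zeta_j .
$$
For $j\ge1$ we have $w^{j-1}\ge g+4\eta_jw^j$. Lemma 2(b) and Eq. (1) then give
$$
\zeta_{j-1}\le2\Gamma\eta_j\left(\Gamma^{-j-1}+\zeta_j/4\right).
$$
By induction, $\zeta_j\le\Gamma^{-j-1}$ for all $j$.

In phase $0$, therefore, $\|w^0\|\le4$, $\mathcal E_1\le\eta_0^2/\Gamma$, and $\mathbb E\,\mathcal E_2\le\eta_0^2/(4\Gamma)$. Eq. (1) yields $\mathbb E\|a\|^2\le8\eta_0^2$ and $\mathbb E\|b\|^2\le2\eta_0^2$. Lemma 2(a) gives
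$$
\mathbb E\|\hat f-f\|\le(4+\sqrt8+\sqrt2)\,\eta_0\le\varepsilon/2,
$$
and the final projection at most doubles the error. ∎

## 4 Fixed Probing Estimation

An offline learner can still refine the weights, since they enter only the estimator. It cannot rebalance them by changing its strategy. FPE therefore mixes two strategies. The first limits the number of directions of $V$ that an opponent can mask. The second limits the error in any one direction.

**Probing strategy.** Let $(x^{\mathrm b},v)$ be the pair from Lemma 1 with $\underline w=0$ and $B=1$, so that $\|v\|\le2d$. The second strategy comes from the next lemma, proved in Appendix B.1.

**Lemma 3 (Spanning strategy).** *There is $x^{\mathrm s}\in X$ such that, for every $z\in V$ and every positive $w$,*
$$
\|z\|^2\le\Lambda\,\|w\|\,\langle x^{\mathrm s},z^2/w\rangle .
$$

The strategy $x^{\mathrm s}$ does not depend on $w$, so the weights can be chosen after the plays. FPE uses $x:=(x^{\mathrm b}+x^{\mathrm s})/2$ in every play. This strategy satisfies $x\ge1/(4\Gamma)$.

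**Fitting.** If $L>d$, Corollary 1 already gives the bound in Theorem 1. Assume then that $L\le d$, which implies $L\le\Lambda$. Let
$$
J:=\left\lfloor\tfrac12\log_2(\Lambda/L)\right\rfloor,\qquad r:=d/2^J,\qquad B_j:=\frac{2d^2}{4^jr}.
$$
Let $\eta_0:=\varepsilon/32$ and $\eta_j:=1/8$ for $j\ge1$, and set
$$
N:=\left\lceil\max\{\Lambda r,\,4B_0L\}/\eta_0^2\right\rceil,\qquad n_j:=\lceil N/2^j\rceil .
$$
FPE splits the recorded plays into batches of sizes $n_J,\dots,n_0$ and starts from $w^J:=v/r$. For each $j=J,\dots,1$, it computes $\hat f$ and the fit $g$ from batch $j$, using $w^j$ and $\eta_j$, and sets
$$
w^{j-1}:=\min\{v/r,\ g+w^j/2\}. \tag{4}
$$
It then computes $\hat f$ from batch $0$ using $w^0$ and outputs the nearest point of $\mathcal F$.

The cap $v/r$ divides the error into two parts. Opponent mass below the cap contributes squared error of order $d^2L/(rN)$. Mass above the cap acts like noise in about $r$ dimensions, and by Lemma 3 it contributes order $\Lambda r/N$. Our choice of $r$ balances the two. Appendix B.2 proves the resulting bound.

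**Theorem 3 (Offline upper bound).** *For $L\le d$ and $0<\varepsilon\le1$, FPE has expected error at most $\varepsilon$ and uses $O(d\sqrt{\Lambda L}/\varepsilon^2)$ plays of a single behavioral strategy.*

**Computation.** Lemma 1 solves a convex–concave saddle-point problem, and Lemma 3 solves a determinant maximization over semidefinite matrices. For library mixtures and for unrestricted opponents, the fits and projections are linear programs in the mixture weights or realization weights, by the recursion in Eq. (6). All these programs have size polynomial in the game tree and the library, and we analyze their exact solutions. Unlike the estimators of [1], they read the whole tree, so the savings are in plays.

**Several opponents.** With several opponents, the likelihood is multilinear and its logarithm need not be concave, an obstacle noted in [1]. Our methods never maximize it. Let $V$ be the span of the factor vectors of all opponent profiles. Its dimension is at most the product of the opponents' sequence counts or library sizes. Take
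$$
\mathcal F:=\{g\in V:\ g\ge0,\ \langle x^{\mathrm c},g\rangle=1\}.
$$
For $g\in V$, the value $\langle x,g\rangle$ does not depend on $x\in X$, so both upper bounds hold with the same proofs. The output predicts observations and supports a best response, although it need not be a product of individual strategies.

## 5 Lower Bounds

**The masking game.** Let $q\ge1$ be a power of two, and let $m,k\ge1$. Consider the $q^2$ points and the $q^2$ nonvertical lines of the affine plane over $\mathbb F_q$. Each line has $q$ points, and distinct lines share at most one. For $q=1$, take one point on one line.

In the game $G(q,m,k)$, the opponent makes one secret choice. It picks either a *decoy*, which is a line $\ell^*$, or a *hand* $(p,c,j,\sigma)$. A hand consists of a point $p$, a label $c\in[m]$, an index $j\in[k]$, and a sign $\sigma$. The learner then names a line $\ell$, and the play continues as follows.

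| Opponent's choice | Continuation |
|---|---|
| Hand with $p\in\ell$ | The learner sees $(p,c)$ and chooses $s\in\{\pm1\}^k$. It receives $1/2$ if $s_j=\sigma$ and $0$ otherwise. |
| Decoy $\ell^*\ne\ell$ meeting $\ell$ at $p$ | The learner sees $(p,c)$ with $c$ uniformly random and chooses $s\in\{\pm1\}^k$. It receives $1/2$ or $0$ by a fair coin. |
| Decoy $\ell^*=\ell$ | The play ends with utility $1$. |
| Any other case | The play ends with utility $0$. |

The learner observes only its own choices, the pair $(p,c)$ if shown, and its utility. In particular, it is not told which of the first two cases occurred.

The opponent has $q^2(1+2mk)\le3q^2mk$ pure strategies. They form a library that represents every opponent, and their number bounds the dimension. Uniform play shows that the exploration number is at most $q^22^k$. Appendix C proves the following.

**Theorem 4 (Masking).** *Let $0<\varepsilon\le1/64$. Consider a learner in $G(q,m,k)$ whose choices of lines do not depend on earlier observations; its choices of $s$ may depend on them. If its output has expected regret at most $\varepsilon$ against every opponent, then it uses $\Omega(q^3mk^2/\varepsilon^2)$ plays.*

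*Proof of Theorem 1.* The upper bounds are Corollary 1 and Theorems 2 and 3. The regret of a best response to a model is at most the model's error, so it suffices to prove the lower bounds for regret.

For the online bound, take
$$
q=1,\qquad k=\lfloor\min\{d/3,\log_2\Gamma\}\rfloor,\qquad m=\lfloor d/(3k)\rfloor .
$$
The game has parameters at most $d$ and $\Gamma$. There is only one line, so Theorem 4 applies to every online learner. Finally, $mk^2=\Omega(d\min\{d,\log\Gamma\})$.

For the offline bound, take $k=\lfloor\min\{d/3,\log_2(2\Gamma/\Lambda)\}\rfloor$, which is $\Theta(\min\{d,L\})$. Let $q$ be the largest power of two with
$$
q^2\le\min\{\Lambda/2,\ d/(3k)\},
$$
and let $m=\lfloor d/(3q^2k)\rfloor$. Then $q,m,k\ge1$, $3q^2mk\le d$, and $q^22^k\le\Gamma$. If $\Gamma\le d$ then $k=1$, and otherwise $\Lambda=d$. In both cases $q=\Theta(\sqrt{\Lambda/k})$. Hence
$$
q^3mk^2=\Theta(dqk)=\Theta(d\sqrt{\Lambda k}). \qquad ∎
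$$

**Uniform play.** To obtain the first row of the table in Section 1, precede $G(1,\lfloor d/3\rfloor,1)$ by a learner decision with $\lfloor\Gamma/2\rfloor$ actions. One action enters that game, and the others end the play with utility $0$. The exploration number is at most $\Gamma$. Under uniform play, the divergence bound in Appendix C is divided by $\lfloor\Gamma/2\rfloor$. Every estimator therefore needs $\Omega(d\Gamma/\varepsilon^2)$ such plays.

## 6 Conclusion and Discussion

We have determined the worst-case number of plays needed to learn a fixed opponent up to observational equivalence. A well-chosen fixed strategy can be exponentially more efficient than uniform play. Adaptation gains a further factor of up to about $\sqrt d$, and logarithmically many changes of strategy suffice to obtain it. In both settings, the worst-case cost of predicting every learner strategy's outcome has the same order as that of finding one good response.

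Particular games may be easier than these bounds indicate. We have not shown that the likelihood-based estimators of [1] attain the same rates on our probing strategies, and we report no experiments. Other open questions are to compute the probing strategies without reading the whole tree, and to find the exact rate when the learner may change its strategy only a fixed number of times.

## A Supplemental Details for Section 3: Proofs of Lemmas 1 and 2

We write $|\cdot|_2$ for the Euclidean norm.

### A.1 Balanced Pairs

For a symmetric positive definite matrix $R$, define
$$
w_o(R):=\max\left\{\underline w_o,\frac{|R\phi_o|_2}{\sqrt B}\right\},\qquad
h_o(R):=\frac12\left(\frac{|R\phi_o|_2^2}{w_o(R)}+B\,\bigl(w_o(R)-\underline w_o\bigr)\right).
$$
As a function of $y=R\phi_o\ne0$, $h_o$ is a Huber function. It equals $|y|_2^2/(2\underline w_o)$ when $|y|_2\le\sqrt B\,\underline w_o$, and $\sqrt B|y|_2-B\underline w_o/2$ otherwise. It is convex and differentiable, with gradient $y/w_o$.

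Let $X':=\frac12x^{\mathrm c}+\frac12X$ and
$$
\Psi(x,R):=\langle x,h(R)\rangle-\log\det R .
$$
This function is affine in $x$ and convex in $R$. Every $x\in X'$ is at least $1/(2\Gamma)$, and the $\phi_o$ span the space. Hence $\Psi$ tends to infinity, uniformly in $x\in X'$, as $R$ becomes unbounded or singular. All minimizers in $R$ therefore lie in one compact convex set of positive definite matrices. The minimax theorem gives a saddle point $(x,R)$, with $x$ maximizing over $X'$ and $R$ minimizing.

Put $w=w(R)$ and $F=F(x,w)$. Stationarity in $R$ gives $RF+FR=2R^{-1}$. The map $F\mapsto RF+FR$ is injective because $R$ is positive definite, so $F=R^{-2}$. Thus $\rho_o=|R\phi_o|_2\le\sqrt Bw_o$, and the pair is $B$-balanced.

At each $o$, either $w_o=\underline w_o$ or $Bw_o=\rho_o^2/w_o$. In both cases,
$$
B(w_o-\underline w_o)\le h_o\le\rho_o^2/w_o .
$$
For any $x'\in X$, optimality of $x$ over $X'$ and $h\ge0$ give
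$$
\tfrac12\langle x',h\rangle\le\langle x,h\rangle\le\langle x,\rho^2/w\rangle=\operatorname{tr}(F^{-1}F)\le d .
$$
Hence $B\|w-\underline w\|\le2d$. ∎

### A.2 One Batch

For the analysis only, mark each play independently, with probability $(f_o-w_o)_+/f_o$ when its observation is $o$. A play is then unmarked with observation $o$ with probability at most $x_ow_o$. It is marked with observation $o$ with probability $x_o(f_o-w_o)_+$.

Write $\hat f-f=\xi+b$. Here $\xi$ is the centered average of $\Phi Z_t\mathbf 1\{t\text{ unmarked}\}$, and $b$ is the centered average of $\Phi Z_t\mathbf 1\{t\text{ marked}\}$. Let $a:=(|\xi|-\eta w)_+$. Then $b\in V$ and $|\hat f-f|\le\eta w+a+|b|$.

**Marked plays.** For every $y$, $\langle x,(\Phi y)^2/w\rangle=y^\top Fy$. By independence and Eq. (3),
$$
\mathbb E\langle x,b^2/w\rangle\le\frac1n\,\mathbb E\bigl[\beta_{o_1}\mathbf 1\{1\text{ marked}\}\bigr]=\mathcal E_2 .
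$$

**Unmarked plays.** Fix $o$, and let $Y:=\phi_o^\top Z_1\mathbf 1\{1\text{ unmarked}\}$. Then $|Y|\le\rho_o\sqrt B$ and
$$
\mathbb EY^2\le\sum_{o'}\frac{x_{o'}}{w_{o'}}(\phi_o^\top F^{-1}\phi_{o'})^2=\rho_o^2 .
$$
Take $\lambda:=\eta/(2\rho_o\sqrt B)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
\mathbb E\,e^{\pm n\lambda\xi_o}\le e^{n\lambda^2\rho_o^2}=e^T.
$$
Let $\kappa:=\sqrt{B/\beta_o}\ge1$. Then $n\lambda\eta w_o=2T\kappa$ and $(n\lambda)^2=nT/\rho_o^2$. The inequality $(y_+)^2\le e^y$, applied to $y=n\lambda(|\xi_o|-\eta w_o)$, gives
$$
\mathbb Ea_o^2\le\frac{2\rho_o^2}{nT}\,e^{-T}e^{-2T(\kappa-1)}\le\frac{2\rho_o^2e^{-T}}{n\kappa^2}.
$$
The last step uses $T\ge1$ and $e^{\kappa-1}\ge\kappa$. Multiplying by $x_o/w_o$ and summing over $o$ gives $\mathcal E_1$. This proves (a).

**The fit.** For $c>0$, $(y-c)_+\le y^2/(4c)$. Therefore
$$
(|\hat f-f|-2\eta w)_+\le(a+|b|-\eta w)_+\le\frac{a^2+b^2}{2\eta w}. \tag{5}
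$$
The triangle inequality gives
$$
(f-g-4\eta w)_+\le(|\hat f-f|-2\eta w)_++(|\hat f-g|-2\eta w)_+ .
$$
Take inner products with $x$. Since $f\in\mathcal F$ and $g$ is the minimizer, the second term on the right is then at most the first. Eq. (5) and part (a) prove (b). ∎

## B Supplemental Details for Section 4: Proofs of Lemma 3 and Theorem 3

### B.1 The Spanning Strategy

If $\Lambda=\Gamma$, take $x^{\mathrm s}=x^{\mathrm c}$ and apply Eq. (1). Assume now that $\Lambda=d$.

Two observations *conflict* if their learner sequences choose different actions at a common information set. Let $\mathcal Q$ be the set of pairs $(x,Q)$ such that:

- $x\in X$, and $Q$ is a positive semidefinite matrix indexed by $U$;
- $Q_{oo}\le x_o$ for every $o$;
- $Q_{oo'}=0$ whenever $o$ and $o'$ conflict.

This set is compact and convex, and it contains $(x^{\mathrm c},\operatorname{diag}x^{\mathrm c})$. Let $(x^{\mathrm s},Q)$ maximize $\log\det(\Phi^\top Q\Phi)$ over $\mathcal Q$, and let $S:=\Phi^\top Q\Phi$, which is positive definite. First-order optimality gives
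$$
\operatorname{tr}(S^{-1}\Phi^\top Q'\Phi)\le d\qquad\text{for all }(x',Q')\in\mathcal Q .
$$

Let $z=\Phi y$. Choose a pure strategy $x'$ that attains $\|z\|$, and put $p:=x'\operatorname{sign}(z)$. A pure strategy never reaches two conflicting observations, so $(x',pp^\top)\in\mathcal Q$. By Cauchy–Schwarz,
$$
\|z\|^2=\langle\Phi^\top p,y\rangle^2\le(p^\top\Phi S^{-1}\Phi^\top p)(y^\top Sy)\le d\,z^\top Qz .
$$

It remains to show that $z^\top Qz\le\|w\|\langle x^{\mathrm s},z^2/w\rangle$. Backward induction computes $\|w\|=W(\emptyset)$, where, for a learner sequence $s$,
$$
W(s)=\sum_{o\text{ with sequence }s}w_o+\sum_{I\text{ with preceding sequence }s}\ \max_{\alpha\in A(I)}W(I\alpha). \tag{6}
$$
Here $I\alpha$ is the sequence ending with action $\alpha$ at information set $I$.

Write $Q_{oo'}=\langle u_o,u_{o'}\rangle$. Let $\bar u_o:=u_o/|u_o|_2$, or $0$ if $u_o=0$. Let $P(s)$ be the sum of $w_o\bar u_o\bar u_o^\top$ over the observations whose sequence extends or equals $s$.

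The matrices $P(I\alpha)$ for different actions $\alpha$ at $I$ have orthogonal ranges, because their observations conflict. The operator norm of their sum is thus the largest of their operator norms. By induction along Eq. (6), $P(s)$ has operator norm at most $W(s)$. For every unit vector $u$, it follows that
$$
\Bigl\langle\sum_oz_ou_o,\,u\Bigr\rangle^2\le\Bigl(\sum_o\frac{Q_{oo}z_o^2}{w_o}\Bigr)\,u^\top P(\emptyset)u\le\langle x^{\mathrm s},z^2/w\rangle\,\|w\| .
$$
The maximum of the left side over $u$ is $z^\top Qz$. ∎

### B.2 The Error of FPE

Choose the basis so that $F(x^{\mathrm b},v)$ is the identity. Since $(x^{\mathrm b},v)$ is $1$-balanced, $|\phi_o|_2\le v_o$. Induction on Eq. (4) shows that, in every run,
$$
2^jv/d\le w^j\le v/r,\qquad \|w^j\|\le2^{j+1}+2\le2^{j+2}. \tag{7}
$$
Fix a batch $j$ and condition on the earlier batches. Write $w=w^j$ and $F=F(x,w)$.

**Balance.** Since $x\ge x^{\mathrm b}/2$ and $w\le v/r$, every eigenvalue of $F$ is at least $r/2$. Hence
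$$
\beta_o\le\frac{2v_o^2}{rw_o^2}\le B_j .
$$
Call $o$ *capped* if $w_o=v_o/r$. At capped observations, $\beta_o\le2r$. Define
$$
\zeta_j:=\mathbb E\sum_{o\text{ not capped in batch }j}x_o\,(f_o-w_o^j)_+ .
$$
All observations are capped in batch $J$, so $\zeta_J=0$. Since $\langle x,f\rangle=1$,
$$
\mathbb E\,\mathcal E_2\le\frac{2r+B_j\zeta_j}{n_j}. \tag{8}
$$

**A fourth-moment bound.** We first show that $\operatorname{tr}F^{-1}\le2\|w\|$. By the choice of basis and Cauchy–Schwarz,
$$
\operatorname{tr}F^{-1}=\sum_o\frac{x^{\mathrm b}_o}{v_o}\phi_o^\top F^{-1}\phi_o
\le\sum_ox_o^{\mathrm b}|F^{-1}\phi_o|_2
\le\|w\|^{1/2}\Bigl(\sum_o\frac{x_o^{\mathrm b}}{w_o}|F^{-1}\phi_o|_2^2\Bigr)^{1/2}.
$$
The last sum is at most $2\operatorname{tr}(F^{-1}FF^{-1})=2\operatorname{tr}F^{-1}$, which proves the claim.

Next, $\rho_o^4\le v_o^2|F^{-1}\phi_o|_2^2$ by Cauchy–Schwarz. With Eq. (7), this gives
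$$
\langle x,\beta^2w\rangle\le\sum_o\frac{v_o^2}{w_o^2}\cdot\frac{x_o}{w_o}|F^{-1}\phi_o|_2^2\le\frac{d^2}{4^j}\operatorname{tr}F^{-1}\le B_j\,r\,\|w\| .
$$
Consequently, with $T=n_j\eta_j^2/(4B_j)$,
$$
\mathcal E_1\le2^{j+3}e^{-T}\,\frac r{n_j}. \tag{9}
$$

**Batches $j\ge1$.** We have $N\ge256B_0$, so $T\ge2^j$ and $B_j/n_j\le1/256$. Since $ye^{-y}\le1/e$, Eq. (9) gives $\mathcal E_1\le3r/n_j$.

An observation that is not capped in batch $j-1$ has weight $g_o+w_o^j/2$. Lemma 2(b) with $\eta=1/8$ and Eq. (8) therefore give
$$
\zeta_{j-1}\le\frac{8\,(5r+B_j\zeta_j)}{n_j}\le40\cdot2^j\frac rN+\frac{\zeta_j}{32}.
$$
By induction, $\zeta_j\le100\cdot2^jr/N$ for every $j$.

**Batch $0$.** Here $\|w\|\le4$ and $T\ge L$. Eqs. (8) and (9) give
$$
\mathbb E\,\mathcal E_2\le\frac{3r}N,\qquad \mathcal E_1\le\frac{3\Lambda r}{\Gamma N}.
$$
We bound $b\in V$ by Lemma 3, using $x\ge x^{\mathrm s}/2$. We bound $a$ by Eq. (1), using $x\ge1/(4\Gamma)$. This yields
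$$
\mathbb E\|b\|^2\le\frac{24\Lambda r}N,\qquad \mathbb E\|a\|^2\le\frac{48\Lambda r}N .
$$
Since $\Lambda r/N\le\eta_0^2$, Lemma 2(a) gives
$$
\mathbb E\|\hat f-f\|\le(4+\sqrt{24}+\sqrt{48})\,\eta_0\le\varepsilon/2 .
$$
The final projection at most doubles the error.

FPE uses at most $2N+J$ plays. Since $2^J=\Theta(\sqrt{\Lambda/L})$, both $\Lambda r=d\Lambda/2^J$ and $B_0L=2^{J+1}dL$ are $\Theta(d\sqrt{\Lambda L})$. This gives the stated number of plays. ∎

## C Supplemental Details for Section 5: Proof of Theorem 4

Let $n$ be the number of plays, and let $n_\ell$ be the expected number in which the learner names $\ell$. These numbers do not depend on the opponent. Fix a line $\ell^*$ with $n_{\ell^*}\le n/q^2$, and let $\delta:=32\varepsilon\le1/2$.

For $\omega\in\{\pm1\}^{\ell^*\times[m]\times[k]}$, opponent $\omega$ plays the decoy $\ell^*$ with probability $1/2$. It plays each hand $(p,c,j,\sigma)$ with $p\in\ell^*$ with probability
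$$
\frac{1+\delta\sigma\omega_{pcj}}{4qmk}.
$$

**A good response reveals $\omega$.** A pure strategy that names $\ell^*$ specifies a vector $s$ for every $(p,c)$ with $p\in\ell^*$, and hence a guess $\hat\omega$. If a fraction $\mu$ of its signs are wrong, its expected utility is
$$
\frac12+\frac{1+\delta(1-2\mu)}8 .
$$
Any other pure strategy earns at most $1/2$. The first strategy thus has regret $\delta\mu/4$. The others have regret at least $1/8\ge\delta/4$, and we assign them an arbitrary guess.

Draw a pure strategy from the learner's output. The expected regret is then at least $\delta/4$ times the expected fraction of wrong signs in $\hat\omega$.

**Information about one sign.** Flip $\omega_{pcj}$, and consider one play under any pure learner strategy that names $\ell$. If $p\notin\ell$, the observation distribution does not change. If $p\in\ell$, only the two observations that show $(p,c)$ change in probability, each by $\delta/(2qmk)$. We bound the KL divergence by the $\chi^2$ divergence.

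- If $\ell=\ell^*$, both observations have probability at least $1/(8qm)$. The divergence is at most $4\delta^2/(qmk^2)$.
- If $\ell\ne\ell^*$, then $p$ is the intersection of the two lines. The decoy gives both observations probability at least $1/(4m)$. The divergence is at most $2\delta^2/(q^2mk^2)$.

By the chain rule, the divergence between the two laws of the whole record, including the learner's randomness, is at most
$$
D_p:=\frac{\delta^2}{mk^2}\Bigl(\frac{4n_{\ell^*}}q+\frac2{q^2}\sum_{\ell\ni p,\ \ell\ne\ell^*}n_\ell\Bigr).
$$
Every other line meets $\ell^*$ at most once. The average $\bar D$ of $D_p$ over the $q$ points of $\ell^*$ therefore satisfies
$$
\bar D\le\frac{6n\delta^2}{q^3mk^2}.
$$

**Conclusion.** Draw $\omega$ uniformly. Pairing sign vectors that differ in one coordinate and applying Pinsker's inequality gives
$$
\Pr[\hat\omega_{pcj}\ne\omega_{pcj}]\ge\tfrac12\Bigl(1-\sqrt{D_p/2}\Bigr).
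$$
By Jensen's inequality, the expected fraction of wrong signs is at least $\frac12\bigl(1-\sqrt{\bar D/2}\bigr)$.

If $n\le q^3mk^2/(12\delta^2)$, then $\bar D\le1/2$ and this fraction is at least $1/4$. Some opponent $\omega$ then forces expected regret at least $\delta/16=2\varepsilon$, contrary to the assumption. Hence $n>q^3mk^2/(12\delta^2)=\Omega(q^3mk^2/\varepsilon^2)$. ∎
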